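# The Value of Adaptivity in Rule Discovery with Independent Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Interactive systems for labeling text show an annotator one candidate rule at a time and keep the rules that are judged precise. Darwin, the system of Galhotra, Golshan and Tan, picks each rule greedily from a hierarchy and also lets annotators work in parallel. It is not known how much either choice loses against the best adaptive use of the same queries.

We study this question for $n$ sentences whose labels are independent with known probabilities, with an oracle that accepts a rule exactly when its precision is at least 0.8. Suppose the hierarchy is a tree of depth $h$, meaning that the coverage sets are nested or disjoint. Over instances whose optimum is at least one, the worst ratio between the best adaptive policy and the best single batch of queries is $\Theta(\min\{h,\log n\log\log n\})$. A polynomial-time batch attains this bound, and Darwin's greedy criterion can lose the same factor. The tree structure is essential. For a union of two trees the ratio can be $\Omega(n^{1/3}/\log n)$. For arbitrary lists of at most $n$ rules it can be $n^{1-\varepsilon}$, and the optimum is NP-hard to approximate within $n^{1-\varepsilon}$.

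## 1. Introduction

Labeling rules turn a few human judgments into many training labels. Darwin [8] organizes candidate rules in a hierarchy, uses a classifier to estimate the probability that each sentence is positive, and asks an annotator YES/NO questions about whole rules. Its goal is to cover many positives within a budget of queries. Its authors show that this problem is NP-hard, analyze a greedy traversal, and suggest saving time by sending queries to several annotators at once.

Both the greedy traversal and parallel annotation overlook the fact that one answer carries information about other rules.

**Example 1.** Suppose we want to label requests for directions, and each rule matches the opening words of a message. The rule *'how do I get to the'* covers few messages, so a YES earns little. But these messages also count toward the precision of *'how do I get'* and *'how do I'*. A YES on the narrow rule may show that several broad rules are worth querying.

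We determine how much such information can be worth. We take the classifier's probabilities as correct, assume that labels are independent, and compare against the best policy with the same knowledge and budget. Our contributions are as follows.

- For tree hierarchies of depth $h$, we give a polynomial-time algorithm that sends all queries at once. It is within a factor $O(\min\{h,\log n\log\log n\})$ of the best adaptive policy, up to an additive $1/n$ (Theorem 1).
- We show that this factor, including the $\log\log n$, cannot be improved by any batch. The same lower bound holds for Darwin's greedy criterion, even if its probabilities are updated exactly after every answer (Theorem 2).
- We show that the guarantee fails beyond trees. Two trees already give a polynomial gap (Example 2). For arbitrary candidate lists, we strengthen the NP-hardness in [8] to hardness of approximation within $n^{1-\varepsilon}$, which is the best possible exponent (Theorem 3).

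The following sections define the problem, analyze the algorithm, and give the lower bounds.

## 2. Preliminaries & Problem Definition

Let $S$ be a corpus of $n\ge16$ sentences. Sentence $s$ has a hidden label $y_s\in\{0,1\}$. The labels are independent, and the probabilities $p_s=\Pr[y_s=1]$ are known rationals. We write $y(A)=\sum_{s\in A}y_s$.

**Rule hierarchy.** We identify a rule with the set of sentences that it covers. A hierarchy $\mathcal H$ is an explicit list of distinct nonempty rules.

**Definition 1 (Tree hierarchy).** $\mathcal H$ is a *tree* if any two rules are nested or disjoint. Its *depth* is the largest number of rules that cover one sentence.

A tree has at most $2n$ rules. Anchored phrases, paths of a decision tree, and hierarchical clusterings all give trees. Darwin's full phrase index generally does not, since sibling phrases can overlap.

**Oracle abstraction.** We use the oracle that is simulated in the experiments of [8].

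**Definition 2 (Oracle).** The oracle accepts rule $r$ exactly on the event $E_r=\{y(r)\ge0.8|r|\}$. We write $q_r=\Pr[E_r]$.

**Problem statement.** A *policy* chooses each query using the earlier answers. Its *gain* is the number of positives in the union of the queried rules that were accepted.

**Problem 1.** Given $S$, $(p_s)$, $\mathcal H$ and a budget $b\le|\mathcal H|$, find a policy that makes at most $b$ queries and maximizes the expected gain.

Let $\mathrm{OPT}$ be the maximum, which a deterministic policy attains. A *batch* is a set $Q$ of at most $b$ rules fixed in advance, and $\mathrm{val}(Q)$ is its expected gain. The *adaptivity gap* of a class of instances is the supremum of $\mathrm{OPT}/\max_Q\mathrm{val}(Q)$ over its instances with $\mathrm{OPT}\ge1$. The last condition is mild, since Darwin starts from a seed with at least two positives.

The approximation theorem of [8] fixes the labels and draws the classifier's scores at random. We work after the scores have been seen and allow any vector $(p_s)$. The models differ, and we do not use that theorem.

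**Probabilistic tools.** Besides standard concentration inequalities, we use three facts.

- (Harris [13].) If $f$ is an increasing and $g$ a decreasing function of independent bits, then $\mathbb E[fg]\le\mathbb Ef\cdot\mathbb Eg$.
- (Darroch [7].) A sum of independent Bernoulli variables is unimodal, and its modes are within 1 of its mean.
- (Berry–Esseen.) The distribution function of a standardized sum of $m$ fair coins is within $m^{-1/2}$ of the standard normal one.

## 3. The BatchSearch Algorithm

In this section $\mathcal H$ is a tree of depth at most $h$. Put
$$L=\ln n,\qquad \Gamma=\min\{h,\,L\ln L\},\qquad K=L^8 .$$

### 3.1 Batch Selection

Let $v_r$ be the variance of $y(r)$. The *level* of $r$ is 0 if $v_r<K$, and is $j\ge1$ if $K^j\le v_r<K^{j+1}$. There are at most $L$ levels. For a set $Q$ of rules, define
$$\pi_{s,j}(Q)=\max\{q_r: r\in Q,\ s\in r,\ r\text{ has level }j\},$$
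$$z_s(Q)=\sum_j\pi_{s,j}(Q),\qquad F(Q)=\sum_s\min\{1,z_s(Q)\},$$
where an empty maximum is 0. Thus $F$ credits a sentence with its best rule on each level.

> **Algorithm 1: BatchSearch**
> 1. Compute every $q_r$ by dynamic programming, and set $G\leftarrow\emptyset$.
> 2. Repeat $b$ times: add to $G$ a rule that increases $F(G)$ the most.
> 3. Send all of $G$ to the oracle.

The algorithm runs in polynomial time. Since $F$ is monotone and submodular, the final set satisfies
$$F(G\cup\{r\})-F(G)\le F(G)/b\quad\text{for every rule }r.\tag{1}$$

### 3.2 Theoretical Analysis

The analysis has two parts. First, knowing all labels is worth only a factor $O(\Gamma)$ on a chain within one level. Second, a query says little about rules two or more levels above it.

**Notation.** The letters $C$ and $c$ denote positive absolute constants that may change from line to line. In the lemmas, $n$ exceeds a large absolute constant. Put $\delta=n^{-10}$, $M=\lceil10L^2\rceil$ and $c_0=200^2$.

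A set $A$ whose label sum has variance $v$ is *typical* if
$$|y(A)-\mathbb Ey(A)|\le15(\sqrt{vL}+L).$$
By Bernstein's inequality, this fails with probability at most $\delta$.

Let $\sigma_r=0$ on level 0, and $\sigma_r=\sqrt{v_r/L}$ on the other levels. The *relaxed event* of $r$ is $\tilde E_r=\{y(r)\ge0.8|r|-\sigma_r\}\supseteq E_r$.

**Lemma 1.** *Let $X$ be a sum of independent Bernoulli variables with variance $v\ge c_0L$, and let $\theta=200\sqrt{L/v}$. For all real $t$ and all $0\le d\le60\sqrt{vL}$,*
$$\Pr[X\ge t-d]\le e^{\theta(d+1)}\Pr[X\ge t]+\delta .$$

The proof is in Appendix A. We use the lemma to show that nested rules of almost equal variance behave like one rule.

**Lemma 2.** *Let $r_1\subset\dots\subset r_m$ be rules with $v_{r_1}\ge c_0L$ and $v_{r_m}\le(1+1/L)v_{r_1}$. Then $\Pr[\bigcup_i\tilde E_{r_i}]\le C(q+\delta)$, where $q=\max_iq_{r_i}$.*

*Proof.* Put $v=v_{r_1}$, $\omega=\sqrt{v/L}$ and $\theta=200/\omega\le1$. Let $X$ and $W_i$ be the centered label sums of $r_1$ and $r_i\setminus r_1$. Then $E_{r_i}=\{X+W_i\ge t_i\}$ for some $t_i$. Also $\operatorname{Var}W_i\le\omega^2$ and $\sigma_{r_i}\le2\omega$.

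Let $t=\min_it_i$. Chebyshev's inequality for $W_i$, at an index attaining this minimum, gives $q\ge\frac34\Pr[X\ge t+2\omega]$.

Let $W^*=\max_iW_i\ge0$. Doob's $L^2$ inequality for the submartingale $e^{\theta W_i/2}$ gives
$$\mathbb Ee^{\theta W^*}\le4\,\mathbb Ee^{\theta W_m}\le4e^{\theta^2\omega^2}\le C .$$
In particular, $\Pr[W^*>56\sqrt{vL}]\le C\delta$.

The union of the relaxed events implies $X\ge(t+2\omega)-(W^*+4\omega)$. Since $X$ is independent of $W^*$, we may condition on $W^*\le56\sqrt{vL}$ and apply Lemma 1 with $d=W^*+4\omega$. The union therefore has probability at most
$$\tfrac43q\,e^{\theta(4\omega+1)}\,\mathbb Ee^{\theta W^*}+C\delta\le C(q+\delta).\qquad\square$$

**Lemma 3.** *Let $r_1\subset\dots\subset r_m$ be rules of one level. Let $0\le a_1\le\dots\le a_m\le n$ be integers with $a_iq_{r_i}\le\lambda$ for all $i$. Then*
$$\mathbb E\max_ia_i\mathbf 1[\tilde E_{r_i}]\le C\Gamma(\lambda+n\delta).$$

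*Proof.* Every rule has $\Pr[\tilde E_r]\le C(q_r+\delta)$. This is trivial on level 0 and follows from Lemma 2 on the other levels. Summing over $m\le h$ rules proves the bound with $h$ in place of $\Gamma$.

For the bound with $L\ln L$, replace $\lambda$ by $\lambda+n\delta$ and discard the rules with $a_i=0$. Put $\beta_i=\lambda2^{-\lfloor\log_2a_i\rfloor}$. Then $\beta_i\ge\max\{q_{r_i},\delta\}$ and $a_i\le2\lambda/\beta_i$. The sequence $\beta_i$ is nonincreasing and takes $O(L)$ values. The rules with $\beta_i\ge1/8$ contribute at most $16\lambda$, so we discard them too.

It now suffices to cut the chain into blocks, each with a common value $\beta$, so that
$$\sum_{\text{blocks}}\frac1\beta\Pr\Big[\bigcup_{r\in\text{block}}\tilde E_r\Big]=O(L\ln L).\tag{2}$$

Consider the rules with $v_r\ge c_0L$. Their variances differ by a factor of at most $K$. Cut wherever $\beta$ or $\lfloor\log_{1+1/L}v_r\rfloor$ changes. This gives $O(L+L\ln K)=O(L\ln L)$ blocks, and each contributes $O(1)$ by Lemma 2. Appendix B proves (2) for the rules with $v_r<c_0L$. $\square$

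Next, we show that labels on much lower levels matter little.

**Lemma 4.** *Let $O$ be a set of rules of level $j$, with weights $w_r\ge0$. Let $T$ be a union of at most $M$ disjoint rules of level at most $j-2$. For every labeling $y_T$ under which these rules are typical,*
$$\mathbb E\big[\max_{r\in O}w_r\mathbf 1[E_r]\ \big|\ y_T\big]\le2\,\mathbb E\max_{r\in O}w_r\mathbf 1[\tilde E_r].$$

*Proof.* If $T$ is empty there is nothing to prove, so assume $j\ge2$. Let $r\in O$. Each rule making up $T$ has variance at most $v_r/K$, so it lies inside $r$ or is disjoint from it. Replacing one typical labeling of $T$ by another changes $y(r)$ by at most
$$30M\big(\sqrt{v_rL/K}+L\big)\le\sqrt{v_r/L}=\sigma_r ,$$
where we used $K=L^8$ and $v_r\ge L^{16}$.

Hence the left side of the lemma is at most $\mathbb E[\max_rw_r\mathbf 1[\tilde E_r]\mid y'_T]$ for every typical $y'_T$. Average over these labelings, whose total probability is at least $1-M\delta\ge1/2$. $\square$

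This lets us compare $F$ with the true value of a batch.

**Lemma 5.** *Every batch satisfies $F(Q)\le C\,\mathrm{val}(Q)+2n^{-3}$.*

*Proof.* Fix $s$. Take one rule attaining $\pi_{s,j}(Q)$ on each level where this is positive. Keep only the even levels or only the odd levels, so that the number $Z$ of accepted rules among those kept has mean $\mu\ge z_s(Q)/2$.

Any two kept rules $x\subset r$ are at least two levels apart. Lemma 4 with $T=x$, followed by Lemma 2, gives $\Pr[E_x\cap E_r]\le Cq_xq_r+C\delta$. Thus $\mathbb EZ^2\le\mu+C\mu^2+CL^2\delta$. If $\mu\ge n^{-4}$, then
$$\Pr[Z>0]\ge\mu^2/\mathbb EZ^2\ge c\min\{1,\mu\}.$$
In all cases, $s$ is covered with probability at least $c(\min\{1,z_s(Q)\}-2n^{-4})$.

Sum over $s$. The maximal accepted rules are disjoint, so at least 80% of the covered sentences are positive. $\square$

**Theorem 1.** *On every tree hierarchy of depth at most $h$, BatchSearch returns a batch $G$ with*
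$$\mathrm{OPT}\le C\min\{h,\ \ln n\ln\ln n\}\cdot\mathrm{val}(G)+1/n .$$

*Proof.* The first rule chosen maximizes $|r|q_r$, and $\mathrm{OPT}\le\sum_r|r|q_r$. This settles bounded $n$, so assume that $n$ is large. Write $\pi_{s,j}$ and $z_s$ for the values at $G$, and put $\lambda=F(G)/b$.

*Step 1: splitting the gain.* Call $s$ *saturated* if $z_s\ge1/2$. For a rule $r$ of level $j$, let $w_r$ count the unsaturated $s\in r$ with $q_r>2\pi_{s,j}$. Adding $r$ to $G$ raises the term of each such $s$ in $F$ by at least $q_r/2$. So (1) gives $w_rq_r\le2\lambda$.

Run an optimal deterministic policy, and let $\mathcal A$ be the set of maximal rules among its accepted queries. Its gain is at most the sum of three quantities:

1. the number of saturated sentences;
2. the number of unsaturated $s$ that lie in some rule $r$, of some level $j$, such that $E_r$ holds and $q_r\le2\pi_{s,j}$;
3. $\sum_{r\in\mathcal A}w_r$.

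The first is at most $2F(G)$. For the second, apply Lemma 3 with unit weights to each pair $(s,j)$. Its expectation is at most $C\Gamma(F(G)+n^2L\delta)$. It remains to bound the third.

*Step 2: one chain.* Let $O=\{r_1\subset\dots\subset r_m\}$ lie in one level. We claim that $w_{r_{i'}}q_{r_i}\le2\lambda$ whenever $i'\le i$. If $q_{r_{i'}}\ge q_{r_i}$, this follows from the bound for $r_{i'}$. Otherwise $w_{r_{i'}}\le w_{r_i}$ by definition, and it follows from the bound for $r_i$. Lemma 3 with $a_i=\max_{i'\le i}w_{r_{i'}}$ now gives
$$\mathbb E\max_{r\in O}w_r\mathbf 1[\tilde E_r]\le\Lambda:=C\Gamma(2\lambda+n\delta).\tag{3}$$

*Step 3: opening rules.* We charge for each rule before the policy has learned much in its favor. Let $x_t$ be the $t$-th query. Just before it is answered, *open* every unopened rule that contains $x_t$ and is at most one level above it. In addition, toss an independent coin that succeeds with probability $1/L$. On success, open all unopened rules that contain $x_t$. This is only bookkeeping and does not affect the policy.

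Let $O_{t,j}$ be the chain of level-$j$ rules opened at step $t$. The expected number of nonempty chains is at most $3b$.

Call a nonempty chain *live* if its largest rule $u$ meets two conditions:

- all earlier queries containing $u$ were rejected;
- at most $M$ earlier queries are contained in $u$.

A fixed rule stays unopened after $M$ queries inside it with probability at most $(1-1/L)^M\le\delta$. So, except with probability $4n\delta$, this happens to no rule and all rules are typical. The exceptional event contributes at most $4n^2\delta$ to the expectation of the third quantity.

Outside this event, every $r\in\mathcal A$ belongs to a live chain. Indeed, $r$ is opened no later than it is queried, and no query strictly containing it is accepted. Each chain contains at most one member of $\mathcal A$. Hence
$$\sum_{r\in\mathcal A}w_r\le\sum_{O_{t,j}\text{ live}}Z_{t,j},\qquad Z_{t,j}=\max_{r\in O_{t,j}}w_r\mathbf 1[E_r].$$

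*Step 4: conditioning on the history.* Fix a history $\eta$, consisting of $t-1$ answers and $t$ coins, under which $O_{t,j}$ is live with largest rule $u$. Let $T$ be the union of the earlier queries inside $u$. They all have level at most $j-2$, since otherwise $u$ would have been opened before. So $T$ is a union of at most $M$ disjoint rules as in Lemma 4.

Condition on the coins and on all labels outside $u\setminus T$. This fixes the answers to the earlier queries that lie inside $u$ or are disjoint from it. All other earlier queries contain $u$ and were rejected. Thus $\eta$ is a decreasing event in the remaining labels, while $Z_{t,j}$ is increasing. Harris's inequality, Lemma 4 and (3) give
$$\mathbb E\big[Z_{t,j}\,\mathbf 1[\eta]\,\mathbf 1[\text{the rules forming }T\text{ are typical}]\big]\le2\Lambda\Pr[\eta].$$
Summing over $\eta$, $t$ and $j$ yields $\mathbb E\sum_{r\in\mathcal A}w_r\le6b\Lambda+4n^2\delta$.

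Since $b\lambda=F(G)$ and $b\le2n$, the three bounds give $\mathrm{OPT}\le C\Gamma(F(G)+n^{-7})$. Lemma 5 completes the proof. $\square$

**Discussion.** The factor $L\ln L$ has two sources. A chain has about $L$ essentially different acceptance events per doubling of the variance. A query is informative across about $\ln L$ doublings. The next section shows that a policy can exploit both effects at once. Our constants are very large, and the result should be read asymptotically.

## 4. Lower Bounds

This section establishes the following.

- Theorem 1 is tight, and greedy policies meet the same obstacle.
- A union of two trees can have a polynomial adaptivity gap.
- On general hierarchies, even the best adaptive policy is hard to approximate.

Notation is local to each subsection.

**Padding.** A sentence is *certain* if $p_s\in\{0,1\}$. Take $x$ uncertain sentences and integers $t\ge0$ and $\rho\ge\max\{x,t\}$. Add $4\rho-t$ certain positives and $\rho-x+t$ certain negatives. The resulting rule has size $5\rho$, and it is accepted exactly when at least $t$ of the $x$ sentences are positive.

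### 4.1 Tree Hierarchies

We consider two greedy policies. The *benefit-greedy* policy uses the criterion of Darwin's UniversalSearch. It queries a new rule that maximizes the sum of the probabilities of its uncovered sentences. It may use prior or posterior probabilities, with or without Darwin's filter that the average exceed 0.5. The *myopic* policy maximizes the conditional expected gain of the next query.

**Theorem 2.** *For all $n\ge16$ and $h\ge1$, there is a tree instance of depth at most $h$, with all $p_s\in\{0,\frac12,1\}$ and $\mathrm{OPT}\ge1$, on which every batch and both greedy policies have expected gain at most*
$$\frac{C\cdot\mathrm{OPT}}{\min\{h,\ \ln n\ln\ln n\}}.$$

*Proof.* Let $\ell$ be a large integer, $A=\lfloor\frac12\log_2\ell\rfloor$ and $k=\ell A$. Put $t_0=1$. Let $t_1<\dots<t_k$ be the numbers $2^a(1+e/\ell)$ for integers $0\le a<A$ and $1\le e\le\ell$. Then $t_k\le\sqrt\ell$, and consecutive ratios are at least $1+1/(2\ell)$. Put
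$$V=\ell9^\ell,\qquad W=\ell V,\qquad R=9^\ell W,\qquad\zeta=\tfrac12\ell^{1/4},\qquad q=\bar\Phi(\sqrt\ell)\ge e^{-\ell},$$
where $\bar\Phi$ is the standard normal tail.

*The instance.* A *gadget* is a chain $r_0\subset r_1\subset\dots\subset r_k$. Rule $r_i$ contains $Vt_i$ sentences of probability $1/2$. Let $Z_i$ be their standardized label sum. We pad the rules so that their acceptance events are
$$E_0=\{Z_0\ge\zeta\},\qquad E_i=\{Z_i\ge\sqrt\ell\}\quad(i\ge1),$$
using $\rho_0=W$ and $\rho_i=R+2iW\le2R$. All thresholds and counts of uncertain sentences are at most $W$, and $\rho_i$ grows by at least $2W$ at each step. So the paddings can be nested.

We call $r_0$ the *switch* and the other rules *prizes*. The instance consists of $2k$ disjoint gadgets, and the budget is $b=2k$.

*The Gaussian calculation.* First treat the $Z_i$ as standard normal variables with correlations $\sqrt{t_i/t_j}$ for $i\le j$. Two prizes at distance $d\ge1$ have correlation $\gamma\le(1+d/(6\ell))^{-1}$, so $1-\gamma\ge\min\{d/(12\ell),1/2\}$. Since $\bar\Phi(z)e^{z^2/2}$ is decreasing,
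$$\Pr[E_i\cap E_j]\le\Pr[Z_i+Z_j\ge2\sqrt\ell]\le qe^{-\ell(1-\gamma)/4}\le q(e^{-d/48}+e^{-\ell/8}).$$
Hence $\sum_{j\ge1}\Pr[E_i\cap E_j]\le100q$ for each $i\ge1$. The second moment method gives $\Pr[\bigcup_{i\ge1}E_i]\ge kq/100$.

The correlation of $Z_0$ and $Z_i$ is at least $\ell^{-1/4}$. So, given any value $Z_i\ge\sqrt\ell$, the variable $Z_0$ is normal with mean at least $2\zeta$ and variance at most 1. It follows that $\Pr[E_i\setminus E_0]\le qe^{-\zeta^2/2}$.

*Returning to coins.* Each of the events $E_i$, as well as $E_0\cap\bigcup_{i\ge1}E_i$, is increasing in the $k+1$ independent increments of the chain. Each increment has at least $9^\ell$ coins. Replace the increments by normal variables one at a time. By Berry–Esseen, each probability changes by at most $(k+1)3^{-\ell}=o(q)$. For large $\ell$, the actual gadget therefore satisfies
$$\Pr[E_0]\le k^{-2},\qquad\frac q2\le\Pr[E_i]\le2q\ \ (i\ge1),\qquad\Pr\Big[E_0\cap\bigcup_{i\ge1}E_i\Big]\ge\frac{kq}{200}.$$

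*An adaptive policy.* Query up to $k$ switches, stopping at the first YES. Then query the $k$ prizes of that gadget. Each of the $k$ switches is reached with probability at least $1/2$, and an accepted prize has at least $4R$ positives. So
$$\mathrm{OPT}\ge k\cdot\frac12\cdot\frac{kq}{200}\cdot4R=\frac{k^2qR}{100}\ge1 .$$

*Batches.* A switch gains at most $5W<2qR$, and a prize gains at most $2q\cdot10R$ in expectation. So every batch has value at most $40kqR$.

*Greedy policies.* Before every query some gadget is untouched. Its prizes have expected gain at least $2qR>5W$, benefit at least $4R-W>5W$, and average benefit above 0.5. So neither greedy policy ever queries a switch.

By Harris's inequality, a prize in a gadget with no earlier YES is accepted with conditional probability at most $2q$. A gadget yields at most $10R$ in total. Both policies therefore gain at most $40kqR$ in expectation.

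The ratio is at least $k/4000$ in every case. The instance has depth $k+1$ and at most $20kR\le e^{5\ell}$ sentences. Take the largest $\ell$ with $k+1\le h$ and $e^{5\ell}\le n$, and add certain negatives outside all rules. Then $k=\Omega(\min\{h,\ln n\ln\ln n\})$. If no large $\ell$ qualifies, this minimum is bounded, and a single rule of certain positives proves the claim. $\square$

Theorems 1 and 2 together show that the adaptivity gap of trees is $\Theta(\min\{h,\log n\log\log n\})$.

### 4.2 Two Trees

**Example 2.** Take $m=2^d$ *rare* sentences, each of probability $1/m$.

The first tree is a complete binary tree over them. Each leaf adds three certain positives, and each internal node adds one. A node above $j$ leaves then has $j$ rare sentences and $4j-1$ certain positives. It is accepted exactly when one of its rare sentences is positive.

The second tree consists of $m$ disjoint prizes. Each is one rare sentence, padded with threshold 1 and $\rho=m^2$. Thus $n=\Theta(m^3)$. Let $b=d+1$.

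With probability at least $1/2$, some rare sentence is positive. Binary search finds one with $d$ queries, and the last query collects its prize. So $\mathrm{OPT}\ge2m^2$. Every single rule has expected gain at most $5m$, so every batch has value at most $5m(d+1)$. The gap is $\Omega(n^{1/3}/\log n)$.

### 4.3 General Hierarchies

We use the following result of Bellare, Goldwasser, Lund and Russell [3], in the form stated in [1]. Fix any constant $c>1$. Given subsets $A_1,\dots,A_m$ of a set $U$ and an integer $k\le m$, it is NP-hard to distinguish two cases:

- **Yes:** some $k$ of the sets partition $U$.
- **No:** every cover of $U$ uses more than $ck$ sets.

**Theorem 3.** *Fix $\varepsilon>0$, and consider hierarchies of at most $n$ rules, each covering at least $\ln n$ sentences. It is NP-hard to distinguish $\mathrm{OPT}\ge n^{1-\varepsilon}$ from $\mathrm{OPT}\le n^\varepsilon$. On all instances of the reduction, every batch has value at most $n^\varepsilon$.*

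*Proof.* We prove the statement with $3\varepsilon$ in place of $\varepsilon$, for $\varepsilon<1/10$. Let $B=\lceil12^{1/\varepsilon}\rceil$ and $c=10B/\varepsilon$. Put $u=|U|$ and $I=u+m$. We may assume that $u$ is large. Let $\ell$ be the least integer with $R:=B^\ell\ge I^{6/\varepsilon}$. Put $D=uI$ and $N=uD$.

*The instance.* There are $\ell$ groups of $B$ *secret* sentences, each of probability $1/B$. For every choice of one secret per group, there is a *prize* rule that is accepted exactly when all $\ell$ chosen secrets are positive. It is padded with $\rho=R$.

Each secret has its own *lock*, which consists of $D$ copies of $U$. The $N$ elements of a lock are *mask* sentences of probability $1/u$. The lock has two kinds of rules, padded with $\rho=N+1$.

- A *set test* asks whether a given copy of a given $A_i$ has at least $t$ positives, for $1\le t\le u$.
- A *total test* asks whether the secret and its $N$ masks together have at least $t$ positives, for $1\le t\le N+1$.

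All padding comes from one pool of $4R$ certain positives and $R$ certain negatives. The tests use only the first $4(N+1)$ of these positives. The budget is $b=5kDB\ell\le I^4$.

We have $5R\le n\le6R$, which is polynomial in $I$. There are at most $R+I^5\le n$ rules, each of size at least $5(N+1)\ge\ln n$. All tests together cover at most $I^4$ positives. A fixed prize is accepted with probability $1/R$. So every batch has value at most $I^4+nb/R\le n^{3\varepsilon}$.

*Yes case.* In each lock, count the positives in the $kD$ copies of the partition's sets by raising the thresholds one at a time. If $g$ masks are positive, this takes at most $kD+g$ queries and determines $g$. The total test with $t=g+1$ then reveals the secret.

With probability at least $1/2$, every lock has $g\le2D$. The budget then suffices to read all secrets and query one prize. Independently, every group contains a positive secret with probability at least $2^{-\ell}$. Hence $\mathrm{OPT}\ge2^{-\ell}R\ge R^{1-\varepsilon}\ge n^{1-3\varepsilon}$.

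*No case.* Fix a deterministic policy, and consider the run in which every prize query is answered NO. It agrees with the real run until the first accepted prize. So it suffices to bound the probability that this run queries a prize whose secrets are all positive.

Call a lock *opened* if it receives at least $ckD/2$ set tests. At most $10B\ell/c=\varepsilon\ell$ locks are opened. In any other lock, at least $D/2$ copies of $U$ receive at most $ck$ set tests. Each of these copies has a mask that lies in no queried set.

The *record* of the run contains, for each lock, the total number of positives among its secret and masks. It also contains the label of every mask that lies in a queried set test. We call these masks *exposed*. The record determines the run. It imposes a separate condition on each lock, so the secrets are independent given the record.

Suppose a lock has $N'$ unexposed masks. Let $Y$ be the number of positives among these masks and the secret, which the record determines. The conditional odds that the secret is positive are
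$$\frac1{B-1}\cdot\frac{\Pr[\mathrm{Bin}(N',1/u)=Y-1]}{\Pr[\mathrm{Bin}(N',1/u)=Y]}=\frac1{B-1}\cdot\frac{Y(u-1)}{N'-Y+1}.$$
Call the lock *quiet* if $N'\ge D/2$ and $Y\le2N'/u+1$. In that case $Y\le3N'/u\le N'/2$, so the odds are at most $6/(B-1)\le12/B$.

We claim that, with probability at least $1-1/R$, all unopened locks are quiet. Fix a lock, its secret, and all labels outside the lock. List its mask labels in order of exposure, with the unexposed ones last and ties broken in a fixed order. From this list one can compute the lock's total and replay the run, which recovers the labeling.

So the map from labelings to lists is a bijection that preserves the number of positives. The list therefore consists of independent Bernoulli$(1/u)$ variables. For each fixed $N'\ge D/2$, its last $N'$ entries sum to more than $2N'/u$ with probability at most $e^{-I/6}$. A union bound over $N'$ and the locks gives $B\ell Ne^{-I/6}\le1/R$, which proves the claim.

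Given a record in which all unopened locks are quiet, each prize has all its secrets positive with probability at most $(12/B)^{(1-\varepsilon)\ell}\le R^{2\varepsilon-1}$. At most $b$ prizes are queried. Therefore
$$\mathrm{OPT}\le I^4+6R\,(bR^{2\varepsilon-1}+1/R)\le n^{3\varepsilon}.\qquad\square$$

**Discussion.** The Yes instances show that the adaptivity gap of general hierarchies reaches $n^{1-\varepsilon}$ for every $\varepsilon>0$. Also, the expected gain of a polynomial-time policy can be estimated by simulating it on sampled labels. So, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no such policy guarantees $\mathrm{OPT}/n^{1-\varepsilon}$ for a fixed $\varepsilon>0$.

Both exponents are optimal. With at most $n$ rules, querying only the rule that maximizes $|r|q_r$ already gains at least $0.8\,\mathrm{OPT}/n$.

## 5. Related Work

We know of no earlier bound on the adaptivity gap of rule discovery with a precision oracle.

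**Rule discovery and active search.** The oracle, the hierarchy and the benefit criterion come from Darwin [8], whose hardness proof uses maximum coverage. Boecking et al. [4] treat the search for validated rules as active search [9]. For active search with black-box access to the posterior, Jiang et al. [14] rule out efficient constant-factor approximations and prove lower bounds on the cost of batching. They use cheap queries that reveal the location of a large reward, an idea on which Section 4 also builds. Golovin and Krause [11] prove near-linear inapproximability for general adaptive stochastic maximization, unless the polynomial hierarchy collapses. Theorem 3 needs only independent labels, precision queries and a coverage objective.

**Adaptivity gaps.** For independent outcomes and monotone submodular objectives, the gap is at most $e/(e-1)$ under a matroid constraint [2]. It is exactly 2 under prefix-closed constraints [5], improving on [12]. These results do not apply here, because overlapping rules have dependent answers. Ghuge, Moondra and Singh [10] show that dependence through shared variables gives a polynomial gap in a certification problem. In our problem, the tree structure keeps the gap nearly logarithmic.

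**Maxima of normalized sums.** A normalized random walk has about $z^2$ essentially distinct chances to exceed a high level $z$ per doubling of time. This phenomenon is classical [6, 15], and it underlies Lemma 2 and the spacing of the prizes in Theorem 2.

## 6. Conclusion

With independent labels and an exact precision oracle, the adaptivity gap of rule discovery on trees is $\Theta(\min\{h,\log n\log\log n\})$, and an efficiently computed batch attains it. On general hierarchies, both the gap and the hardness of approximation are almost linear.

Two questions remain open. We do not know whether an efficient adaptive policy achieves a constant factor on trees. Our lower bounds also rely on a sharp acceptance threshold and on certain sentences, and the gap may be smaller without either.

## Appendix

### A. Proof of Lemma 1

Let $\mu=\mathbb EX$, and note that $\theta\le1$. The distribution proportional to $e^{\theta k}\Pr[X=k]$ is again that of a sum of independent Bernoulli variables. In it, each probability $p$ increases by
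$$\frac{p(1-p)(e^\theta-1)}{1-p+pe^\theta}\ge p(1-p)(1-e^{-\theta})\ge\frac\theta2\,p(1-p).$$
Its mean is therefore at least $\mu+100\sqrt{vL}$. By Darroch's theorem, $e^{\theta k}\Pr[X=k]$ is nondecreasing over the integers $k\le k^*:=\mu+100\sqrt{vL}-1$.

Put $d'=\lceil d\rceil$. For $k\le k^*$ we get $\Pr[X=k-d']\le e^{\theta d'}\Pr[X=k]$. Summing over the integers $k\ge t$ gives
$$\Pr[X\ge t-d]\le e^{\theta(d+1)}\Pr[X\ge t]+\Pr[X>k^*-d'].$$
Finally, $k^*-d'-\mu\ge30\sqrt{vL}\ge15(\sqrt{vL}+L)$. So the last term is at most $\delta$ by Bernstein's inequality. $\square$

### B. Proof of Lemma 3 for Small Variance

We prove (2) for the rules with $v_r<c_0L$. They have level 0, so $\tilde E_r=E_r$. Recall that $\beta$ is nonincreasing along the chain, takes $O(L)$ values, and satisfies $\max\{q_r,\delta\}\le\beta<1/8$.

Let $U(r)$ count the positive sentences of $r$ with $p_s\le1/2$. Let $D(r)$ count the negative sentences of $r$ with $p_s>1/2$. Then $\mathbb EU(r)+\mathbb ED(r)\le2v_r=O(L)$. Moreover, $E_r=\{U(r)-D(r)\ge j_r\}$ for some integer $j_r$.

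Cut the chain wherever $\beta$ or $\lfloor2\,\mathbb ED(r)\rfloor$ changes. This gives $N=O(L)$ blocks. Let block $g$ have value $\beta_g$, first rule $f_g$ and last rule $l_g$. Put $D_g=D(f_g)$.

**One block.** For $r$ in block $g$, let $E'_r=\{U(r)-D_g\ge j_r\}\supseteq E_r$. The event $D(r)=D_g$ is independent of $E'_r$ and has probability at least $1/2$. Hence $\Pr[E'_r]\le2\beta_g$.

Put $\alpha_g=4\beta_g(1-\frac1{2N})^g\in[2\beta_g,4\beta_g]$. Let $J_g^-\le J_g^+$ be the least integers such that
$$\Pr[U(f_g)-D_g\ge J_g^-]\le\alpha_g,\qquad\Pr[U(l_g)-D_g\ge J_g^+]\le\alpha_g .$$
Every rule of the block has $j_r\ge J_g^-$. The events $E'_r$ with a common value of $j_r$ are nested. Those with $j_r\ge J_g^+$ all imply $U(l_g)-D_g\ge J_g^+$. Therefore
$$\Pr\Big[\bigcup_{r\in\text{block }g}E_r\Big]\le4\beta_g\,(1+J_g^+-J_g^-).$$

**Summing over blocks.** A sum $Z$ of independent Bernoulli variables satisfies $\Pr[Z\ge x]\le e^{2\mathbb EZ-x}$. Put
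$$x_g=\lceil2\,\mathbb E(D_{g+1}-D_g)+\ln(2N)\rceil .$$
Then $D_{g+1}-D_g\le x_g$ with probability at least $1-\frac1{2N}$, independently of $U(l_g)-D_g$. By the minimality of $J_g^+$,
$$\Pr[U(f_{g+1})-D_{g+1}\ge J_g^+-1-x_g]>\alpha_g\Big(1-\frac1{2N}\Big)\ge\alpha_{g+1}.$$
So $J_{g+1}^-\ge J_g^+-x_g$.

The same tail bound and $\alpha_N\ge\delta$ give $J_N^+\le CL$. Markov's inequality for $D_1$ and $\alpha_1<1/2$ give $J_1^-\ge-CL$. Hence
$$\sum_g(1+J_g^+-J_g^-)\le N+J_N^+-J_1^-+\sum_{g<N}x_g=O(L\ln L),$$
which proves (2). $\square$
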